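# On the Price of a Finite Alphabet in Additive Digital Fingerprinting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much capacity an energy-constrained additive fingerprinting system loses when all of its entries come from a fixed, public, finite set $\Xi\subset\mathbb R$. The designer has a secret key. The colluders may use any location-invariant attack whose distortion is at most $\gamma$ times the fingerprint energy. As the coalition size $K$ and then $\gamma$ tend to infinity, the capacity is asymptotic to $\kappa(\Xi)/(2K^2\gamma)$. The constant $\kappa(\Xi)$ solves a shortest-loop problem on the probability simplex, and unrestricted real fingerprints correspond to $\kappa=1$. We show that $\kappa(\{-1,1\})=4/\pi^2$, and that no alphabet with distinct differences does better. For $l$ equally spaced letters centered at zero, with $l$ odd, the loss $1-\kappa$ has order $(\ln l)/l^2$. For the best $l$-letter alphabets it is asymptotic to $\beta/l^2$, where $\beta=\Gamma(2/3)^6/(3\Gamma(4/3)^3)\approx2.886$.

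## I. Introduction

In additive fingerprinting, a distributor adds a different weak signal to every copy of a host. A coalition of users combines its copies into a forgery, and the distributor must identify one of its members. In practice the added values come from a finite set.

Etesami and Kiyavash [1] observed that such a set helps the coalition, because a difference between two copies may reveal both underlying letters. They showed that $O(\log N)$ colluders recover a host of length $N$ from several finite alphabet designs. They advised choosing an alphabet with few uniquely decodable differences. Their work suggests a question: *how much of this weakness belongs to the alphabet itself, and which alphabet loses the least?*

Two neighboring problems are well understood. For unrestricted real fingerprints and location-invariant attacks, Moulin and Wang [2] obtained the capacity $\frac1{2K}\ln(1+\frac1{K\gamma})$, where $\gamma$ is the ratio of attack distortion to embedding distortion. Averaging followed by noise is the worst attack there. Under the marking assumption, Tardos [3] constructed codes of rate $\Omega(K^{-2})$ using secret row distributions. The large-coalition constants were studied in [4], [5] for binary alphabets and in [6] for larger ones. In that model the letters have no numerical values and no energy. General max-min expressions appear in [7], and spread-spectrum embeddings of Tardos codes are analyzed in [8]. To our knowledge, the additive constant was not known for any finite alphabet.

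We find this constant for every finite alphabet, in the limit of large coalitions and then large distortion. The upper bound covers all codes and all detectors. The matching code withstands attacks with memory and scores each user separately. We then evaluate the constant for alphabets with distinct differences, bound it for equally spaced alphabets, and optimize it asymptotically over all alphabets of a given size.

Several tools are borrowed. Fisher information and square-root coordinates were used for fingerprinting games in [5], [6]. Integrating the coalition's response along a secret bias goes back to [3]. Hiding one user under Gaussian noise appears in [9], [10]. We also use shortest-path potentials, the energy increment argument from regularity lemmas, and the cube-root rule of quantization [11].

Section II gives the model. Section III presents the attack, and Section IV the matching code. Sections V and VI compare alphabets, and Section VII concludes. All proofs are collected in the Appendix.

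Logarithms are natural, norms are Euclidean, and $\delta_\xi$ is the point mass at $\xi$.

## II. Problem Setup

Fix $\Xi\subset\mathbb R$ with $l=|\Xi|\ge2$. A code is a random matrix $\mathbf F\in\Xi^{N\times M}$ determined by a secret key. Its distribution is public and otherwise arbitrary. User $j$ receives $\mathbf q_j=\mathbf s+\mathbf f_j$, where $\mathbf s\in\mathbb R^N$ is the host and $\mathbf f_j$ is column $j$. The energy of the code is
$$E=\max_j\mathbb E\|\mathbf f_j\|^2>0 .$$

A coalition, say $\{1,\dots,K\}$, forms the matrix $\mathbf A$ with columns $\mathbf q_1-\mathbf q_j$. It outputs $\mathbf y=\mathbf q_1+\mathbf u$, where $\mathbf u$ is any randomized function of $\mathbf A$. These are the *location-invariant* attacks: shifting all copies shifts the forgery equally. The condition expresses ignorance of the host. It includes averaging, order statistics, and the host estimator of [1, Sec. III], each followed by arbitrary independent noise.

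The detector sees the key and $\mathbf y-\mathbf s$, and names one user. It *fails* if this user is innocent and
$$\|\mathbf y-\mathbf s\|^2\le\gamma E. \tag{1}$$
A rate $R$ is achievable if there are codes with $M\ge\exp(NR)$ whose failure probability tends to zero as $N\to\infty$, uniformly over coalitions of size at most $K$ and their attacks. The capacity $C_K(\Xi,\gamma)$ is the supremum of achievable rates. It does not change when $\Xi$ is rescaled.

## III. Attack Strategy

Let $\mathcal P$ be the set of distributions on $\Xi$, and put
$$m(p)=\sum_\xi\xi\,p(\xi),\qquad e(p)=\sum_\xi\xi^2p(\xi).$$
Two members of $\mathcal P$ are *translates* if a shift of the real line, possibly zero, carries one to the other. Colluders cannot distinguish rows drawn from translates.

**Definition III.1.** A *path* is a map $\theta\mapsto p_\theta\in\mathcal P$ on a compact interval such that $\sqrt{p_\theta}$ is Lipschitz. Its Fisher information, length and gain are
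$$J=4\|\partial_\theta\sqrt{p_\theta}\|^2,\qquad L=\int\sqrt{e(p_\theta)J}\,d\theta,\qquad t=m(p_{\rm end})-m(p_{\rm start}).$$
A *chain* is a finite sequence of paths, each starting at a translate of the end of the previous one. Lengths and gains add. A chain is a *loop* if its start is a translate of its end. Define
$$\kappa(\Xi)=\sup_{\text{loops with }L>0}(t/L)^2 .$$

By Cauchy–Schwarz, every function $f$ satisfies
$$|\partial_\theta\mathbb E_\theta f|\le\sqrt{J\operatorname{Var}_\theta f}. \tag{2}$$
Hence $\kappa\le1$. A path between two point masses is a loop, so $\kappa>0$.

**Example 1.** Let $\Xi=\{-1,0,1\}$. Move from $\delta_0$ to $\frac12(\delta_0+\delta_1)$, jump to the translate $\frac12(\delta_{-1}+\delta_0)$, and return to $\delta_0$. Along the edges of the simplex this gives $t=1$ and $L=4-2\sqrt2$. Thus $\kappa>0.728$.

The dual of the loop problem provides a host estimator on which each copy has little influence.

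**Lemma III.2.** *For every $\epsilon>0$ there is a function $G$, smooth on a neighborhood of $\mathcal P$, with the following properties on $\mathcal P$.*

1. *If $p'$ is $p$ shifted by $a$, then $G(p')=G(p)+a$.*
2. *$G(p)^2\le(1+\epsilon)(1+\pi)^2e(p)$.*
3. *With $b(\xi,p)=\nabla G(p)\cdot(\delta_\xi-p)$, we have $\sum_\xi p(\xi)b(\xi,p)^2\le(1+\epsilon)\kappa\,e(p)$.*

In row $i$, the colluders choose any $(z_1,\dots,z_K)\in\Xi^K$ consistent with their observed differences. If $p$ is its empirical distribution, they output
$$y_i=q_{i,1}-z_1+G(p)+n_i, \tag{3}$$
where the $n_i$ are independent centered Gaussians. By property 1, $y_i-s_i=G(\hat p_i)+n_i$, where $\hat p_i$ is the empirical distribution of their true letters. So it does not matter whether they guess the letters correctly.

**Theorem III.3.** *For every finite $\Xi$ and every $\gamma>18$,*
$$\limsup_{K\to\infty}2K^2C_K(\Xi,\gamma)\le\frac{\kappa(\Xi)}{\gamma-18}.$$
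*For unrestricted real entries the same bound holds with $1$ in place of $\kappa(\Xi)$.*

## IV. Row-Wise Generated Fingerprints

Every loop, parametrized by $[0,1]$, defines a code. For each row, independently draw a secret uniform $\theta_i$, and then draw the entries of that row independently from $p_{\theta_i}$.

The detector computes three scores per user, in total time $O(NM)$. One is a weighted correlation with the clipped forgery. The other two are quadratic in it, and they expose a coalition that varies its noise level along the loop.

**Theorem IV.1.** *For every finite $\Xi$ and $\epsilon>0$, there is $\gamma_0$ such that for all $\gamma\ge\gamma_0$ these codes give*
$$\liminf_{K\to\infty}2K^2C_K(\Xi,\gamma)\ge(1-\epsilon)\frac{\kappa(\Xi)}{\gamma}.$$

With Theorem III.3, this shows that the upper and lower limits in $K$ of $2K^2\gamma\,C_K(\Xi,\gamma)$ both tend to $\kappa(\Xi)$ as $\gamma\to\infty$.

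## V. Alphabets with Distinct Differences

As in [1], let $\mathcal U$ be the set of numbers with exactly one representation as a difference of two letters. We first treat the largest possible $\mathcal U$. Put
$$\Lambda(a,b)=\int_0^1\sqrt{\frac{a^2(1-q)+b^2q}{q(1-q)}}\,dq ,$$
which is half the perimeter of an ellipse with semi-axes $|a|$ and $|b|$.

**Theorem V.1.** *If $|\mathcal U|=l(l-1)$, then*
$$\kappa(\Xi)=\max_{a\ne b\in\Xi}\frac{(a-b)^2}{\Lambda(a,b)^2}\le\frac4{\pi^2}.$$
*In particular, $\kappa(\{-1,1\})=4/\pi^2$ and $\kappa(\{0,1\})=1/4$.*

Thus a generic alphabet of any size has the same constant as its best pair of letters. The three letters of Example 1 beat all such alphabets.

## VI. Equally Spaced and Optimal Alphabets

Repeated differences let the designer move a two-point distribution so that its mean stays near zero.

**Lemma VI.1.** *Let $0=c_0<\dots<c_w=1$ satisfy $c_k+c_{w-k}=1$, and let $c(\theta)$ be the $c_k$ nearest to $\theta$. The alphabet $\Xi=\{\pm c_k\}$ has $2w+1$ letters, and*
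$$1-\kappa(\Xi)\le\int_0^1\frac{(\theta-c(\theta))^2}{\theta(1-\theta)}\,d\theta. \tag{4}$$

The symmetric fingerprints of [1] use equally spaced letters. These have $|\mathcal U|=2$, the smallest possible value.

**Theorem VI.2.** *Let $\Xi=\{-w,\dots,w\}$ and $l=2w+1$. As $l\to\infty$, eventually*
$$\frac1{2406}\,\frac{\ln l}{l^2}\le1-\kappa(\Xi)\le\Big(\frac23+o(1)\Big)\frac{\ln l}{l^2}.$$
*The lower bound holds for every $l$-term arithmetic progression with $l$ large.*

Unequal spacing removes the logarithm.

**Theorem VI.3.** *Let $\kappa_l=\sup_{|\Xi|=l}\kappa(\Xi)$ and $B=\int_0^1[\theta(1-\theta)]^{-1/3}d\theta$. Then*
$$\lim_{l\to\infty}l^2(1-\kappa_l)=\frac{B^3}3=\frac{\Gamma(2/3)^6}{3\,\Gamma(4/3)^3}.$$
*The limit is attained by the alphabets $\{\pm c_k\}$ in which $c_k$ is the $k/w$ quantile of the $\mathrm{Beta}(2/3,2/3)$ distribution.*

## VII. Conclusion

For keyed codes facing large coalitions and strong location-invariant attacks, a finite alphabet costs exactly the factor $\kappa(\Xi)$ in capacity. The results support the advice of [1] at one extreme, since alphabets with maximal $\mathcal U$ retain at most $4/\pi^2$ of the unrestricted capacity. Minimizing $|\mathcal U|$ is not sufficient for optimality, since large equally spaced alphabets do so and still lose more than necessary. The exact constant at a fixed distortion ratio $\gamma$ remains open.

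## VIII. Appendix

Length and gain do not depend on parametrization, and reversing a loop changes the sign of its gain. We often *unroll* a loop. This means choosing a piecewise constant offset $c(\theta)$, initially zero, so that the law $P_\theta$ of $\xi+c(\theta)$, with $\xi\sim p_\theta$, is continuous in $\theta$. The final law is then the initial law shifted by $t$. Identities involving derivatives hold almost everywhere.

### Proof of Lemma III.2

Let $\varphi(p)$ be the infimum of $\sqrt\kappa L-t$ over chains from a point mass to a translate of $p$. It takes equal values on translates. It vanishes at point masses, because a chain between point masses is a loop. Put $g=m+\varphi$. Appending a path of length $L$ from $p$ to $p'$ shows that
$$g(p')\le g(p)+\sqrt\kappa L. \tag{5}$$
Hence $g$ is finite and has property 1.

Let $\xi_0$ be a letter of least modulus. On the segment from $p$ to $\delta_{\xi_0}$ we have $e\le e(p)$ and $\int\sqrt J\le\pi$. Since $g(\delta_{\xi_0})=\xi_0$, this gives $|g(p)|\le(1+\pi)\sqrt{e(p)}$.

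For $\psi\in\mathbb R^\Xi$ with positive part $\psi_+\ne0$, set $H(\psi)=g(\psi_+^2/\|\psi_+\|^2)$. By (5), $H$ is locally Lipschitz, with
$$\|\nabla H(\psi)\|\le2\sqrt\kappa\,\|(\xi\psi_+(\xi))_\xi\|\,/\,\|\psi_+\|^2 .$$
Let $\mathbf w$ have i.i.d. coordinates with a smooth density supported in $[\alpha,2\alpha]$, where $\alpha>0$ is small. Define
$$\tilde G(\psi)=\mathbb EH(\psi-\mathbf w),\qquad G(p)=\tilde G(\sqrt{p_+}).$$
The convolution $\tilde G$ is smooth near the nonnegative part of the unit sphere. It does not depend on a coordinate while that coordinate is below $\alpha$. Thus $G$ is smooth near $\mathcal P$, including its boundary.

Property 1 is preserved, because zero coordinates are discarded and the coordinates of $\mathbf w$ are i.i.d. Also $(\sqrt p-\mathbf w)_+$ is coordinatewise at most $\sqrt p$ and has norm at least $\rho=1-2\alpha\sqrt l$. Therefore $|G|\le(1+\pi)\sqrt e/\rho$, and
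$$\sum_\xi p(\xi)b(\xi,p)^2\le\sum_\xi p(\xi)(\partial_\xi G)^2=\tfrac14\|\nabla\tilde G(\sqrt p)\|^2\le\kappa\,e(p)/\rho^4 .$$
Taking $\alpha$ small completes the proof. ∎

### Proof of Theorem III.3

Fix $\epsilon\le0.01$ and the corresponding $G$. The constants $C_0,C_1$ and the implied constants below depend only on $\Xi$ and $\epsilon$. The detector needs to catch only one colluder, so we must find coalitions in which *every* member has small influence.

*Step 1: a homogeneous set of users.* Fix the key, and let $\mathcal L=\{j:\|\mathbf f_j\|^2\le(1+\epsilon)E\}$. Markov's inequality gives $\mathbb E|\mathcal L|\ge\epsilon M/2$. Suppose $\mathcal L\ne\emptyset$.

Represent user $j$ by $\mathbf v_j=(\delta_{f_{i,j}})_{i\le N}$. Put $\mathbf v_*=(\delta_0)_{i\le N}$ if $0\in\Xi$, and $\mathbf v_*=0$ otherwise. Then $\|\mathbf v_j-\mathbf v_*\|^2\le C_0E$ on $\mathcal L$. Write $\boldsymbol\mu_{\mathcal S}$ for the average of the $\mathbf v_j$ over $\mathcal S$.

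For a small $\eta>0$, choose a nonempty $\mathcal S\subseteq\mathcal L$ maximizing
$$\|\boldsymbol\mu_{\mathcal S}-\mathbf v_*\|^2+\eta E\ln|\mathcal S| .$$
Comparison with $\mathcal L$ gives $|\mathcal S|\ge\exp(-C_0/\eta)|\mathcal L|$. Suppose $\mathcal S'\subseteq\mathcal S$ has relative size $\rho$. Compare $\mathcal S$ with $\mathcal S'$ and with $\mathcal S\setminus\mathcal S'$, and average the two inequalities with weights $\rho$ and $1-\rho$. This yields
$$\rho\|\boldsymbol\mu_{\mathcal S'}-\boldsymbol\mu_{\mathcal S}\|^2\le\eta E\ln2. \tag{6}$$

Define the influence $I(j,\boldsymbol\mu)=(\sum_ib(f_{i,j},\mu_i)^2)^{1/2}$. It is $C_1$-Lipschitz in $\boldsymbol\mu\in\mathcal P^N$. By property 3, the average of $I(j,\boldsymbol\mu_{\mathcal S})^2$ over $\mathcal S$ is at most $(1+\epsilon)^2\kappa E$. So
$$\mathcal S'=\{j\in\mathcal S:I(j,\boldsymbol\mu_{\mathcal S})^2\le(1+\epsilon)^3\kappa E\}$$
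has relative size at least $\epsilon/2$.

*Step 2: a random coalition.* Draw users $U_1,\dots,U_K$ uniformly, independently of each other and of the key. Repeated users are counted with multiplicity. Let $\hat{\boldsymbol\mu}=(\hat p_i)_i$ be the average of their vectors.

Let $\mathcal G$ be the event that all $U_j$ lie in $\mathcal S'$ and $\|\hat{\boldsymbol\mu}-\boldsymbol\mu_{\mathcal S'}\|^2\le2C_0E/K$. Markov's inequality, followed by Jensen's inequality over the key, gives
$$\Pr(\mathcal G)\ge\pi_0:=\tfrac12\big(\tfrac14\epsilon^2\exp(-C_0/\eta)\big)^K .$$
This bound does not depend on $N$. On $\mathcal G$, inequality (6) shows that every $j$ satisfies
$$I(U_j,\hat{\boldsymbol\mu})\le\sqrt E\Big((1+\epsilon)^{3/2}\sqrt\kappa+C_1\sqrt{2\eta/\epsilon}+C_1\sqrt{2C_0/K}\Big).$$

Let $\mathbf x=(G(\hat p_i))_i$, and define $\mathbf x^{(j)}$ in the same way with draw $j$ omitted. The omission changes $\hat{\boldsymbol\mu}$ by $-(\mathbf v_{U_j}-\hat{\boldsymbol\mu})/(K-1)$. By Taylor's formula, on $\mathcal G$,
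$$\|\mathbf x-\mathbf x^{(j)}\|\le\frac{I(U_j,\hat{\boldsymbol\mu})}{K-1}+O(\sqrt E/K^2).$$
Choose $\eta$ small and then $K$ large. Using also property 2, on $\mathcal G$ we obtain
$$\|\mathbf x-\mathbf x^{(j)}\|^2\le(1+\epsilon)^4\kappa E/K^2\ \text{ for all }j,\qquad\|\mathbf x\|^2\le17.5E .$$

*Step 3: noise.* Use attack (3) with noise variance $(\gamma-18)E/N$. Given $\mathcal G$, condition (1) holds with probability tending to one. Put
$$R_0=\frac{(1+\epsilon)^4\kappa}{2K^2(\gamma-18)},$$
and suppose $M\ge\exp(NR)$ with $R>R_0$.

On input $\mathbf x^{(j)}+\mathbf n$, the detector names $U_j$ with probability $1/M$, by independence. Now condition on a key and a coalition in $\mathcal G$. The log-likelihood ratio of $\mathbf x+\mathbf n$ to $\mathbf x^{(j)}+\mathbf n$ is Gaussian under the former law, with mean at most $NR_0$ and variance at most $2NR_0$. Changing measure gives
$$\Pr(\mathcal G,\ U_j\text{ is named})\le o(1)+\exp\big(N(R+R_0)/2\big)/M\to0 .$$
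The average failure probability is thus at least $\pi_0-o(1)$, and $R$ is not achievable. Let $\epsilon\to0$.

For real entries, use the averaging attack and repeat the proof with $\mathbf v_j=\mathbf f_j$, $\mathbf v_*=0$, $I(j,\boldsymbol\mu)=\|\mathbf f_j-\boldsymbol\mu\|$ and $\kappa=1$. ∎

### Proof of Theorem IV.1

*Step 1: the code and the scores.* Fix a small $\epsilon$ and a loop with $t>0$ and $t^2/L^2>(1-\epsilon)\kappa$. Let $ds$ denote Fisher arclength. Parametrize the loop by $\theta\in[0,1]$ with $d\theta$ proportional to $ds/(\sqrt e+\alpha)$. The averages $\bar e=\int e\,d\theta$ and $\bar J=\int J\,d\theta$ then satisfy $\bar e\bar J\le L(L+\alpha\int ds)$. For small $\alpha>0$,
$$t^2/(\bar e\bar J)\ge(1-\epsilon)\kappa. \tag{7}$$
The code has energy $E=N\bar e$.

Unroll the loop and put
$$Z_i=y_i-s_i+c(\theta_i),\qquad D=(\sqrt{\gamma\bar e}+\max|c|)^2+1,\qquad T=\sqrt{D/\epsilon}.$$
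Take $\gamma$ so large that $t^2\le\epsilon^4D$. Let $\phi$ denote clipping to $[-T,T]$. With $F_2(\theta)=1$ and $F_3(\theta)=\bar J^{-1}\int_0^\theta J$, define
$$h_1=\frac{t\,\phi(z)}{\bar JD},\qquad h_k=\frac{\epsilon^2(\theta-F_k(\theta))\,\phi(z)^2}{\bar J\,T^2}\quad(k=2,3).$$

Let $\lambda_\theta(\xi)=\partial_\theta\ln p_\theta(\xi)$, so that $\mathbb E_\theta\lambda=0$ and $\mathbb E_\theta\lambda^2=J$. Since $\mathbb E\lambda^2<\infty$, there is a sequence $A_K\to\infty$ with $A_K=o(K)$ and $(K/A_K)\,\mathbb E[\lambda^2;|\lambda|>A_K]\to0$. Let $\tilde\lambda$ be $\lambda\mathbf 1\{|\lambda|\le A_K\}$ minus its conditional mean given $\theta$. Then
$$\sup|\tilde\lambda|=o(K),\qquad K\,\mathbb E|\tilde\lambda-\lambda|\to0,\qquad\mathbb E(\tilde\lambda-\lambda)^2\to0. \tag{8}$$
The detector names any user $j$ for whom one of the scores
$$S_k(j)=\sum_i\ln\Big(1+\tfrac1K h_k(\theta_i,Z_i)\,\tilde\lambda_{\theta_i}(f_{i,j})\Big),\qquad k=1,2,3,$$
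exceeds $\ln(MN)$. If there is no such user, its output is arbitrary.

For an innocent user, $\mathbb E\exp S_k(j)=1$. So with probability at least $1-3/N$, no innocent user crosses the threshold. It remains to show that some colluder does. We may assume that there are exactly $K$ colluders: pad a smaller coalition with users whose copies are ignored, and note that the bound for innocent users covers them.

*Step 2: reduction to one row.* Condition on $\mathbf A$ and on the attack's randomness. Then $\mathbf u$ is fixed, and the rows $(\theta_i,f_{i,1},\dots,f_{i,K})$ remain independent. For each of the finitely many possible rows $\mathbf a$ of $\mathbf A$, let $\nu(\cdot\mid\mathbf a)$ be the empirical law of the $u_i$ over the rows equal to $\mathbf a$. Choose it arbitrarily if there are none.

Write $\mathbb E^\nu$ for expectation in a single row attacked with the kernel $\nu$. Apply Chebyshev's inequality to the conditional sum and to the frequencies of the $\mathbf a$. It shows that the row average of any fixed bounded function of $(\theta,f_1,\dots,f_K,Z)$ differs from its $\mathbb E^\nu$ value by $o(1)$ in probability as $N\to\infty$, uniformly over attacks.

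In particular, outside an event of vanishing probability, (1) implies $\mathbb E^\nu\phi(Z)^2\le D$. Next use (8), the expansion of $\ln(1+x)$, and the $L^1$ law of large numbers $\frac1K\sum_j\lambda_\theta(f_j)^2\to J(\theta)$. Uniformly in $\nu$, as $K\to\infty$,
$$\frac1K\sum_{j=1}^K\mathbb E^\nu\ln\Big(1+\frac{h_k\tilde\lambda(f_j)}K\Big)\ge\frac{\Pi(h_k)-o(1)}{K^2}, \tag{9}$$
where
$$\Pi(h)=\mathbb E^\nu\Big[h\sum_j\lambda(f_j)\Big]-\tfrac12\mathbb E^\nu[h^2J].$$

*Step 3: one of the three scores works.* The variables $X_j=f_j+c(\theta)$ have law $P_\theta$, and $Z=X_1+u$, where $u$ depends only on their differences. So for bounded $f$, the function $\theta\mapsto\mathbb E^\nu_\theta f(Z)$ is absolutely continuous on all of $[0,1]$, with derivative $\mathbb E_\theta^\nu[f(Z)\sum_j\lambda(f_j)]$. Moreover, the law of $Z$ at $\theta=1$ is its law at $\theta=0$ shifted by $t$.

Let $v(\theta)=\mathbb E^\nu_\theta\phi(Z)^2$, so that $\int v\le D$. Put $v_2=v(0)$ and $v_3=\bar J^{-1}\int vJ$. Integration by parts gives $\int(\theta-F_k)v'=v_k-\int v$. If $v_k\ge(1+\epsilon)D$ for $k=2$ or $k=3$, then
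$$\Pi(h_k)\ge\frac{\epsilon^4}{\bar J}-\frac{\epsilon^4}{2\bar J}\ge\frac{t^2}{2\bar JD}.$$
Otherwise, $|Z|>T/2$ has probability at most $8\epsilon$ at $\theta=0$. Since $t\le T/2$, we get $\mathbb E^\nu_0[\phi(Z+t)-\phi(Z)]\ge(1-8\epsilon)t$. Therefore
$$\Pi(h_1)\ge\frac{t^2}{\bar JD}\Big(1-8\epsilon-\frac{1+\epsilon}2\Big)=(1-17\epsilon)\frac{t^2}{2\bar JD}.$$

By (9), every rate below $K^{-2}\big((1-17\epsilon)t^2/(2\bar JD)-o(1)\big)$ is achievable. Since $D\sim\gamma\bar e$ as $\gamma\to\infty$, the theorem follows from (7) after renaming $\epsilon$. ∎

### Proof of Theorem V.1

When all nonzero differences are distinct, only point masses have nontrivial translates in $\mathcal P$. A loop with nonzero gain therefore splits into paths between point masses. It suffices to show that the shortest path from $\delta_a$ to $\delta_b$ has length $\Lambda(a,b)$. The edge of the simplex has this length.

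Take any such path, and assume $|a|\le|b|$. Put $R=p(a)+p(b)$ and $q=p(b)$. We first claim that
$$\int\sqrt{RJ}\ge\pi. \tag{10}$$
Write $x=\sqrt{1-R}$ and $q=R\sin^2\alpha$. Where $R>0$, we have $RJ\ge4(x'^2+R^2\alpha'^2)$. Let $R_0=1-x_0^2$ be the minimum of $R$. If $R_0=0$, the integral is at least $4$. Otherwise, Cauchy–Schwarz and $1-R_0^2/R^2\ge R-R_0=x_0^2-x^2$ give
$$\sqrt{x'^2+R^2\alpha'^2}\ge\sqrt{x_0^2-x^2}\,|x'|+R_0|\alpha'|.$$
Here $x$ goes from $0$ to $x_0$ and back, while $\alpha$ goes from $0$ to $\pi/2$. The right side integrates to at least $\frac\pi2x_0^2+\frac\pi2R_0=\frac\pi2$, which proves (10).

Let $\omega(q)=\sqrt{a^2+(b^2-a^2)q}$. Concavity of the square root gives
$$\sqrt e\ge\sqrt{a^2R+(b^2-a^2)q}\ge|a|\sqrt R+\omega(q)-|a| .$$
Also $\sqrt J\ge|q'|/\sqrt{q(1-q)}$. Hence
$$L\ge\pi|a|+\int_0^1\frac{\omega(q)-|a|}{\sqrt{q(1-q)}}\,dq=\Lambda(a,b).$$
Finally, $\omega(q)\ge|a|(1-q)+|b|q$ gives $\Lambda(a,b)\ge\frac\pi2|a-b|$. ∎

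### Proof of Lemma VI.1

The distributions $p_\theta=(1-\theta)\delta_{-c(\theta)}+\theta\delta_{1-c(\theta)}$ form a loop with $t=1$. The substitution $\theta=\sin^2\alpha$ makes their square roots piecewise Lipschitz. We have $J=1/(\theta(1-\theta))$ and $e=\theta(1-\theta)+(\theta-c(\theta))^2$. If $Q$ is the integral in (4), then $L\le1+Q/2$. Thus $1-\kappa\le1-L^{-2}\le Q$. ∎

### An identity for the excess length

The last two proofs use the following completion of squares. Take a loop, repeat it periodically, unroll it, and parametrize it by length $\tau$. In Fisher arclength, point masses occupy a null set of times, and $e>0$ elsewhere. So $\psi=\sqrt{P_\tau}$ is absolutely continuous in $\tau$, we have $eJ=1$, and point masses still occupy a null set.

Let $X\sim P_\tau$ have mean $\mu$ and variance $V$, and let $m=m(p_\tau)$. Then $e=V+m^2$, and
$$x-\mu+m\in\Xi\quad\text{for every atom }x\text{ of }P_\tau. \tag{11}$$
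Define $r_x=2e\psi_x'-(x-\mu)\psi_x$. Expanding the square gives $\|\mathbf r\|^2=e+V-2e\mu'$. The *cost* of a time interval $\mathcal I$ is therefore
$$W(\mathcal I):=\int_{\mathcal I}\frac{m^2+\|\mathbf r\|^2}e\,d\tau=2\int_{\mathcal I}(1-\mu')\,d\tau. \tag{12}$$
In particular $\mu'\le1$, and one period costs $2(L-t)$. For any function $f$,
$$(\mathbb Ef(X))'=\frac{\mathbb E[f(X)(X-\mu)]+\langle f\psi,\mathbf r\rangle}e. \tag{13}$$

### Proof of Theorem VI.2

For $c_k=k/w$, the integral in (4) is $(2\ln w+O(1))/(12w^2)$. This gives the upper bound.

For the lower bound, scale the progression to have step $1$. Consider a loop with $\delta:=2(1-t/L)\le(\ln l)/l^2$; other loops already satisfy the bound we need. By averaging, some interval of length $3l$, which we call $[0,3l]$, has cost $W\le3l\delta\le0.1$. On it, $|\mu(\tau)-\mu(0)-\tau|\le0.05$.

The offset $\mu-m$ is an integer, so $|m|\ge1/5$ on at least half of each unit interval. Since $|X-\mu|\le l$, inequality (2) gives $|V'|\le l$. Thus $V+l$ varies by a factor of at most two on a unit interval. It follows from (12) that
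$$W\ge\frac1{100}\int_0^{3l}\frac{d\tau}{V+l}. \tag{14}$$

Let $f(x)=(x-\mu(0)-l)_+$ and $U=\mathbb Ef(X)$. Then $U(0)=0$, $U(3l)\ge l$, and $f(X)\le3l$. By (13),
$$U'\le\frac{lU+\sqrt{3lU}\,\|\mathbf r\|}e\le\frac{2lU+\|\mathbf r\|^2}e .$$
By (2), we also have $U'\le1$. Use the first bound when $V\ge l$ and the second when $V<l$. In both cases
$$(\ln(1+U))'\le\frac{4l}{V+l}+\frac{\|\mathbf r\|^2}e .$$
Integrating and using (14) gives $\ln l\le401\,lW\le1203\,l^2\delta$. Hence $1-\kappa\ge1-\sqrt\kappa\ge(\ln l)/(2406\,l^2)$. ∎

### Proof of Theorem VI.3

*Upper bound.* For the stated quantiles, $[\theta(1-\theta)]^{-1/3}$ has integral $B/w$ over every cell $[c_{k-1},c_k]$. An interior cell therefore contributes to (4) at most $B^3/(12w^3)$ times the ratio of the maximum to the minimum of $\theta(1-\theta)$ on it. This ratio is $1+O(1/\min(k,w+1-k))$. The two end cells contribute $O(c_1^2)=O(w^{-3})$. The total is $(1+o(1))B^3/(3l^2)$. Adding a letter cannot decrease $\kappa$, which covers even $l$.

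*Lower bound.* Fix $\beta'$ with $\liminf l^2(1-\kappa_l)<\beta'<3$. For arbitrarily large $l$, there are an alphabet and a loop with $2(L-t)\le\beta'L/l^2$. We show that $\beta'\ge B^3/3$. Fix a small $\epsilon>0$, and let $l$ be large in terms of $\epsilon$.

*Step 1: selecting a piece of the loop.* The function $\sigma=\sqrt V$ is continuous and periodic, and vanishes only on a null set. Choose $\zeta>0$ so small that the $(\zeta/\epsilon)$-neighborhood of $\{\sigma\le\zeta\}$ occupies a fraction less than $\epsilon$ of each period.

Set $\tau_0=0$, and let $\tau_{k+1}$ be the least $\tau\ge\tau_k+\zeta$ with $\sigma(\tau)\le\epsilon(\tau-\tau_k)$. Call $[\tau_k,\tau_{k+1}]$ *long* if its length is at least $\zeta/\epsilon$. All other pieces lie in the neighborhood just described. As $n\to\infty$,
$$\sum_{k<n}\Big(l^2W([\tau_k,\tau_{k+1}])+\frac{\sigma(\tau_k)}{\sqrt\epsilon}\Big)\le(\beta'+\sqrt\epsilon+o(1))\,\tau_n .$$
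So for some long piece, the summand is at most $\beta''$ times its length, where $\beta''=(\beta'+2\sqrt\epsilon)/(1-\epsilon)\le3$.

Length, cost and $\sigma$ all scale linearly with the alphabet. Rescale, and shift the unrolled coordinate, so that this piece is $[0,1]$ and $\mu(0)=0$. Writing $W$ for its cost, we have
$$W\le\beta''/l^2,\quad\sigma(0)\le3\sqrt\epsilon,\quad\sigma(1)\le\epsilon,\quad\tau-W\le\mu(\tau)\le\tau .$$
The stopping rule also gives $e\ge\sigma^2\ge\epsilon^4$ on $[\epsilon,1]$.

*Step 2: bounding the energy.* Let $f_+=(x-1)_+$ and $f_-=(-W-x)_+$. Since $-W\le\mu\le1$, identity (13) gives
$$(\mathbb Ef_+)'\ge\frac{\mathbb Ef_+^2-\|\mathbf r\|^2}{2e},\qquad(\mathbb Ef_-)'\le\frac{\|\mathbf r\|^2-\mathbb Ef_-^2}{2e}.$$
We have $\mathbb Ef_+\le\epsilon$ at time $1$, and $\mathbb Ef_-\le3\sqrt\epsilon$ at time $0$. Put $\Delta=f_++f_-$. Integration gives
$$\mathbb E\Delta\le5\sqrt\epsilon\ \text{ on }[0,1],\qquad\int_0^1\frac{\mathbb E\Delta^2+m^2}e\,d\tau\le11\sqrt\epsilon .$$
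Now $V=(\mu+W)(1-\mu)+\mathbb E(X+W)(X-1)$, and $(x+W)(x-1)\le\Delta^2+2\Delta$. Hence
$$e\le\tau(1-\tau)+11\sqrt\epsilon+\mathbb E\Delta^2+m^2 .$$
By Markov's inequality, outside a set of times of measure at most $11\epsilon^{1/4}$,
$$e\le e_\epsilon(\tau):=\frac{\tau(1-\tau)+11\sqrt\epsilon}{1-\epsilon^{1/4}}. \tag{15}$$

*Step 3: two atoms persist.* For $|x|\le2$ we have $|\psi_x'|\le(3\psi_x+|r_x|)/(2e)$. Suppose $\psi_x$ vanishes somewhere in $[\epsilon,1]$. Since $e\ge\epsilon^4$ there, Grönwall's inequality and Cauchy–Schwarz give
$$\max_{[\epsilon,1]}\psi_x^2\le C_\epsilon\int_0^1\frac{r_x^2}e\,d\tau,$$
where $C_\epsilon$ depends only on $\epsilon$. At each time in $[\epsilon,1]$, all such atoms together have mass at most $C_\epsilon W<1/2$.

At time $\epsilon$, we have $\mathbb E|X|\le\epsilon+2(W+5\sqrt\epsilon)\le12\sqrt\epsilon$. At time $1$, we have $\mathbb E|X-1|\le12\sqrt\epsilon$. By Markov's inequality, there are therefore points $x_0,x_1$ with
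$$|x_0|\le24\sqrt\epsilon,\qquad|x_1-1|\le24\sqrt\epsilon$$
that are atoms throughout $[\epsilon,1]$. By (11), on this interval both $x_0-\tau$ and $x_1-\tau$ lie within $|m(\tau)|+W$ of the alphabet.

*Step 4: counting letters.* Take disjoint closed intervals $\mathcal I_1,\dots,\mathcal I_n\subset(0,1)$ of positive length, fixed before $\epsilon$ is chosen. Choose $\rho>0$ so that the $2\rho$-neighborhoods of the $2n$ intervals $-\mathcal I_k$ and $1-\mathcal I_k$ are disjoint. We may assume $24\sqrt\epsilon\le\rho$ and $\mathcal I_k\subset[\epsilon,1]$.

Count the letters in the two neighborhoods belonging to $\mathcal I_k$, and let $n_k$ be the smaller count plus $1/\rho$. Then $\sum_kn_k\le l/2+n/\rho$. By Step 3, for $0\le y\le\rho/2$,
$$|\{\tau\in\mathcal I_k:|m(\tau)|\le y\}|\le2n_ky+2lW .$$

Put $g_k=|\mathcal I_k|-12\epsilon^{1/4}>0$ and $e_k=\max_{\mathcal I_k}e_\epsilon$. The times in $\mathcal I_k$ at which (15) holds and $|m|>y$ have measure at least $g_k-2n_ky$. Since $g_k/(2n_k)\le\rho/2$,
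$$\int_{\mathcal I_k}\frac{m^2}e\,d\tau\ge\frac1{e_k}\int_0^{g_k/(2n_k)}2y(g_k-2n_ky)\,dy=\frac{g_k^3}{12\,e_kn_k^2}.$$
Sum over $k$ and apply Hölder's inequality:
$$\beta''\ge l^2W\ge\frac{l^2}{12\,(l/2+n/\rho)^2}\Big(\sum_kg_ke_k^{-1/3}\Big)^3 .$$
Let $l\to\infty$ along the chosen sequence, and then let $\epsilon\to0$. This gives
$$\beta'\ge\frac13\Big(\sum_k|\mathcal I_k|\min_{\mathcal I_k}[\tau(1-\tau)]^{-1/3}\Big)^3 .$$
The supremum of the inner sum over all choices of intervals is $B$. Hence $\beta'\ge B^3/3$. ∎
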